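\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{Lengthscales and the Best Achievable Gap\\ in Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Portfolios of acquisition functions were introduced with experiments that measure the \emph{gap}, the fraction of the possible improvement that a method achieves. We determine the best expected gap of any method when the objective is a Gaussian process on $[0,1]^d$ with a squared exponential, rational quadratic or Mat\'ern kernel (smoothness above one) and arbitrary ARD lengthscales. Our formula is correct up to constant factors once an effective dimension exceeds a constant and the budget allows $2d+1$ exact evaluations, or $2d^3+1$ with noise variance at most one. The limit holds even against exact, adaptive linear measurements. For a fixed common lengthscale and large $d$, the best value found with $d^m$ evaluations has order $\sqrt{d\log(2+m)}$ throughout this range of budgets, up to $e^d$. For a common lengthscale $\theta\le\sqrt d$, a polynomial budget achieves a constant gap if and only if $\theta$ has order $\sqrt d$. We also show that, for lengthscales at most $2$ and the theoretical exploration schedule, every point that GP-UCB nominates in $\exp(d^{0.99})$ iterations is asymptotically worse than the expected result of one finite-difference step.
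\end{abstract}

\section{Introduction}

\emph{Bayesian optimization} looks for the maximum of an expensive function by giving it a Gaussian process (GP) prior and letting an \emph{acquisition function} choose each evaluation. Brochu, Hoffman and de Freitas \cite{BHF} proposed GP-Hedge, which draws on a portfolio of acquisition functions. They score it by the gap metric of \cite{HANZ}, on test functions modelled on GP samples with random automatic relevance determination (ARD) lengthscales in up to 40 dimensions. They observe that GP-UCB \cite{SKKS} deteriorates in the largest dimension, and they leave bounds for the gap as future work.

However, to judge how far such results can be improved we need the best gap that \emph{any} method can reach. The standard lower bounds do not give it. They take the worst case over a class of functions or priors at fixed dimension \cite{Bull,SBC,GAOS}, or treat one dimension \cite{Scarlett}. In growing dimension, Wu et al.\ \cite{WKGG} find empirically that a single local search does far better than GP-UCB on GP samples. Benning and D\"oring \cite{BD} derive the limiting behaviour of a fixed number of gradient steps, and Huang and Sellke \cite{HS} prove hardness for Lipschitz algorithms on spin glasses. Both results restrict the algorithm. Unrestricted adaptive queries have been analysed for Gaussian processes on trees \cite{ABM}, where the hierarchy is given in advance.

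This paper gives a formula for the best expected value, and hence the best gap, in terms of the budget and the whole vector of lengthscales. It covers differentiable scale mixtures of squared exponential kernels, under a mild moment condition. The formula is tight up to constant factors above a small polynomial budget. Its leading constant is exact whenever the attainable value greatly exceeds that of one gradient step. We know of no earlier result of this kind. The main step is to show that $T$ linear measurements, however they are chosen, are informative about only a small set of points.

Section~2 sets out the model. Section~3 describes a strategy that attains the formula, and Section~4 states the main theorem. In Section~5 we apply it to sampled test functions and to GP-UCB. The proofs are in the appendices.

\section{Bayesian optimization}

We wish to maximize $f$ over $[0,1]^d$. At time $t$ a method picks $x_t$, using the earlier data and its own randomness, and sees $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Throughout, $0\le\sigma\le1$ and the prior is known. GP-Hedge is such a method, whatever its portfolio and learning rate.

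\subsection{Gaussian processes}

The objective is a centred GP with continuous paths and kernel
\begin{equation}\label{eq:kernel}
k(x,x')=\psi\big(|\mathrm{diag}(\theta)^{-1}(x-x')|\big),\qquad \psi(r)=\E\, e^{-Sr^2/2},
\end{equation}
where $\theta\in(0,\infty)^d$ and $S$ is a positive random variable. Scale mixtures of this form go back to Schoenberg \cite{Schoenberg}. We always assume that
\[
\E S<\infty\qquad\text{and}\qquad \E S^{-\zeta}<\infty\ \text{ for some }\zeta\in(0,1].
\]
The choice $S=1$ gives the squared exponential ARD kernel of \cite{BHF}. Gamma variables give the rational quadratic kernels, and inverse gamma variables give the Mat\'ern kernels of smoothness above one. The letters $c,C$ denote positive constants that depend only on the law of $S$ and may change from line to line. The constant $C_\eps$ may also depend on $\eps$. We write $\asymp$ for equality up to factors $c,C$, and $\log_+=\max\{\log,0\}$.

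The \emph{effective dimension} is the unique $n>0$ satisfying
\begin{equation}\label{eq:n}
n=\sum_{i=1}^d\min\{1,\sqrt n/\theta_i\}.
\end{equation}
Thus $n\le d$, with equality if every $\theta_i\le\sqrt d$. We assume $n\ge1$, which is the same as $\sum_i1/\theta_i\ge1$. Put $\lambda_i=n/\theta_i^2$ and define
\begin{equation}\label{eq:M}
\begin{gathered}
H(m)=\sum_{i=1}^d\log_+\min\{\lambda_i,m\},\qquad m_T=\frac{\log T}{\log(n+1)},\\
M_T^2=\min\big\{H(\infty),\;H(m_T)+2\log T\big\},\qquad M_\infty^2=H(\infty).
\end{gathered}
\end{equation}

\subsection{Measurements and the gap}

Write $f(x)=W(\phi_x)$. Here $W$ is a centred Gaussian process on a separable Hilbert space with $\E W(g)W(g')=\langle g,g'\rangle$, and $\langle\phi_x,\phi_{x'}\rangle=k(x,x')$. A \emph{linear measurement} returns $W(g_t)$ for a vector $g_t$ chosen from the past. Exact values, directional derivatives and integrals of $f$ are examples. So are noisy values, if the space includes a fresh orthogonal direction for each noise variable.

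Gram--Schmidt turns $g_1,g_2,\dots$ into orthonormal vectors $e_1,e_2,\dots$, with $e_t=0$ for a redundant measurement. Each $e_t$ is known before measurement $t$, and $Z_t=W(e_t)$ is conditionally $\mathcal N(0,|e_t|^2)$. The posterior mean and variance are
\[
\mu_t(x)=\sum_{s\le t}Z_s\langle e_s,\phi_x\rangle,\qquad
\sigma_t^2(x)=1-v_t(x),\qquad v_t(x)=\sum_{s\le t}\langle e_s,\phi_x\rangle^2 .
\]

The gap after $T$ evaluations is
\[
G_T=\frac{\max_{t\le T}f(x_t)-f(x_1)}{\max_x f(x)-f(x_1)} .
\]
Let $G_T^\star$ and $V_T$ be the suprema, over all methods, of $\E G_T$ and of $\E\max_{t\le T}f(x_t)$. Let $V_\infty=\E\max_xf(x)$.

\section{A block strategy}

Measure distances in units of the lengthscales. Within distance $\sqrt m$ of a point, $f$ is close to a polynomial of degree about $m$. In $n$ variables this takes about $n^m$ evaluations to learn, so a budget of $T$ can learn a region of radius about $\sqrt{m_T}$. Such a region holds about $e^{H(m_T)/2}$ weakly correlated values of $f$. Learning many slightly smaller regions contributes a further factor of nearly $T$, until the domain is used up. These are the three terms in \eqref{eq:M}.

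Algorithm~\ref{alg} follows this plan; its parameters are fixed in the proof of Lemma~\ref{lem:block}. Only its last evaluation depends on the data. It economizes on evaluations, and we make no claim about its running time.

\begin{algorithm}
\caption{Block strategy}\label{alg}
\begin{algorithmic}[1]
\STATE Lay a lattice on the coordinates with $\lambda_i\ge1$, and cut it into blocks.
\STATE Take as many blocks as the budget allows.
\STATE In each block keep the most populous sphere about its corner.
\STATE Thin the union of these spheres to a well-separated set $X$.
\STATE In each block, repeatedly evaluate the point of $X$ whose variance given that block's data is largest.
\STATE Evaluate the maximizer of the posterior mean over $X$.
\end{algorithmic}
\end{algorithm}

\section{Convergence behaviour}

The next theorem shows that adaptivity and richer measurements cannot improve on this plan beyond the stated error terms. Let $T_0=2d\max\{1,\lceil\sigma^2d^2\rceil\}+1$. This equals $2d+1$ for exact evaluations and is at most $2d^3+1$.

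\begin{theorem}\label{thm:main}
Assume the model of Section~2, and let $\eps\in(0,1)$. The following hold for every $d$, every $\theta$ with $n\ge1$, and every $T\ge2$.
\begin{enumerate}
\item[(a)] After any $T$ adaptive linear measurements,
\[
\E\max_x\mu_T(x)\le(1+\eps)M_T+C_\eps\sqrt n .
\]
\item[(b)] For finite $T$, and also for $T=\infty$,
\[
(1-\eps)M_T-C_\eps\sqrt n\;\le\;V_T\;\le\;(1+\eps)M_T+C_\eps\sqrt n .
\]
\item[(c)] If $T\ge T_0$, one finite-difference step gives $V_T\ge c\sqrt n$. Hence $V_T\asymp\sqrt n+M_T$.
\end{enumerate}
\end{theorem}

Part (a) bounds the expected value of any point recommended from the measurements. Part (b), with budget $NT$, also bounds the best in hindsight of $N$ separate runs.

\begin{corollary}\label{cor:gap}
If $n\ge C$ and $T\ge T_0$, then
\[
G_T^\star\asymp\sqrt{\frac{n+M_T^2}{n+M_\infty^2}} .
\]
Along any sequence of problems with a fixed law of $S$ and $M_T^2/n\to\infty$, we have $G_T^\star=(1+o(1))M_T/M_\infty$.
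\end{corollary}

\begin{proof}
Let $D=\max f-f(x_1)$. The point $x_1$ is independent of $f$, so $f(x_1)$ is standard normal. The maximum of a GP with unit variances has variance at most one. Hence $\E|D-V_\infty|\le2$. Since $0\le G_T\le1$ and $\E[G_TD]=\E\max_tf(x_t)$, we obtain $|V_\infty G^\star_T-V_T|\le2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The factor $\log(n+1)$ in $m_T$ is the delicate point. A simple packing argument confines the information in $T$ measurements to balls of squared radius about $\log T$. At polynomial budgets this would leave room for values of order $\sqrt{d\log\log d}$, and would not locate the threshold found below. Lemma~\ref{lem:cover} shrinks the balls by the missing factor while multiplying their number by only $e^{O(n)}$.

Several of our tools are borrowed. The rank inequality in Lemma~\ref{lem:rank}, and the use of powers to strengthen it, are the method of Alon \cite{Alon}. The step that moves the centre of a ball resembles greedy approximation in Hilbert space \cite{Jones}. Chaining over predictable sequences is due to Rakhlin, Sridharan and Tewari \cite{RST}, and we analyse variance sampling by information gain as in \cite{SKKS}. Zhou and Suzuki \cite{ZS} compare a number of queries with the dimension of a Gaussian tensor to obtain lower bounds for sampling.

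\section{Sampled test functions}

In this section $d\to\infty$ and the law of $S$ is fixed.

\subsection{Which lengthscales are tractable}

Call a sequence of problems \emph{tractable} if some budget polynomial in $d$ keeps $G^\star_T$ bounded away from zero.

\begin{corollary}\label{cor:poly}
Suppose $n\ge d^{\,a}$ for a fixed $a>0$. The sequence is tractable if and only if
\[
\sum_{i=1}^d\log_+(n/\theta_i^2)=O(n).
\]
\end{corollary}

\begin{proof}
For $T=d^b$ we have $m_T\le b/a$, so $M_T^2\le n\log_+(b/a)+2b\log d=O(n)$. Also $T\ge T_0$ once $b\ge4$. Apply Corollary~\ref{cor:gap}.
\end{proof}

\textbf{A common lengthscale.} If every $\theta_i=\theta\le\sqrt d$, then $n=d$. For $T=d^m$ with $T_0\le T\le e^d$,
\[
G_T^\star\asymp\sqrt{\frac{\log\big(2+\min\{m,d/\theta^2\}\big)}{\log(2+d/\theta^2)}} .
\]
The problem is therefore tractable exactly when $\theta$ has order $\sqrt d$. Hvarfner et al.\ \cite{HHN} recommend this scaling for the model, and we see that it is also what the objective needs. For fixed $\theta$, the best value with $d^m$ evaluations is $(1+o(1))\sqrt{d\log m}$ as $d$ and then $m$ tend to infinity. Reaching a large height $u\sqrt d$ thus costs $d^{\exp((1+o(1))u^2)}$ evaluations.

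\textbf{Decaying relevance.} Let $\theta_i=i^s$ with $0\le s<1$. Equation \eqref{eq:n} gives $n\ge\min\{d,d^{2-2s}\}$. If $s<1/2$, then $n=d$ and $H(\infty)=(1-2s)d\log d+O(d)$. If $s\ge1/2$, then $H(\infty)\le\sum_i\log_+(n/i)\le n$. So the problem is tractable exactly when $s\ge1/2$.

\textbf{Random lengthscales.} The experiments of \cite{BHF} draw $\theta$ uniformly from $[0,2]^d$. On the unit cube this gives $n=d$, and $H(\infty)=d\log d+O(d)$ with probability tending to one. For $T=d^m$ with $T_0\le T\le e^d$ we then have
\[
G_T^\star\asymp\sqrt{\log(2+m)/\log d}.
\]
With a polynomial budget, the gap of every portfolio tends to zero, and none beats one finite-difference step by more than a constant factor.

This does not conflict with those experiments. Our bounds are asymptotic, and their test functions are posterior means given about $100d$ points, used as a substitute for true samples. By Theorem~\ref{thm:main}(a), such a substitute has expected maximum $O(\sqrt d)$, whereas a true sample reaches about $\sqrt{d\log d}$.

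\subsection{GP-UCB}

The theorem of \cite{BHF} relates the regret of a portfolio to the GP-UCB nominees
\[
x_t^{\rm UCB}\in\argmax_x\ \mu_{t-1}(x)+\sqrt{\nu\beta_t}\,\sigma_{t-1}(x).
\]
The schedule of \cite[Theorem 2]{SKKS} for continuous domains has $\beta_t\ge 4d\log t$ in large dimension. With that schedule and any fixed $\nu>0$, the nominees fall short even of the low ceiling above.

\begin{theorem}\label{thm:ucb}
Assume the model of Section~2 with every $\theta_i\le2$. Fix $\gamma\in(0,1)$ and $c_0>0$, and suppose that $T\le\exp(d^\gamma)$ and $\nu\beta_t\ge c_0d\log t$. Whichever method collects the data, with probability tending to one as $d\to\infty$,
\[
\max_{t\le T}f(x_t^{\rm UCB})\le C'\,\frac{\log\log d}{\sqrt{\log d}}\,\sqrt d ,
\]
where $C'$ depends only on $\gamma$, $c_0$ and the law of $S$.
\end{theorem}

Here $\max f\ge c\sqrt{d\log d}$ with probability tending to one, so GP-UCB run alone has gap $O(\log\log d/\log d)$. By contrast, $T_0$ evaluations suffice for expected value $c\sqrt d$. The proof shows that GP-UCB avoids the points whose variance has been appreciably reduced, and only those points can have a large mean. This is a rigorous counterpart, for true samples, of the explanation that \cite{BHF} offer for their 40-dimensional results.

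\section{Conclusions and future work}

For the kernels in \eqref{eq:kernel}, the best achievable gap is governed by the effective dimension and the function $H$. This limits every portfolio, including portfolios of acquisition functions not yet invented. When lengthscales are bounded and the dimension is large, it also shows that the theoretically tuned GP-UCB does not reach the limit.

We do not know whether expected improvement, probability of improvement or a portfolio of them attains the formula. Our bounds do not give the exact constant at a fixed polynomial budget. Rougher kernels, such as Mat\'ern kernels of smoothness at most one, also remain to be treated.

\appendix
\section{Proof of Theorem~\ref{thm:main}}

We rescale so that the domain is $A=\prod_i[0,L_i]$ with $L_i=1/\theta_i$, and $k(x,x')=\psi(|x-x'|)$. Write $m=m_T$, $M=M_T$, $h=n^{-1/2}$ and $I=\{i:\lambda_i\ge1\}$. By \eqref{eq:n}, $|I|\le n$ and $\sum_i\min\{L_i,h\}=\sqrt n$. For $b\ge1$ and $y>0$ we have
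\begin{equation}\label{eq:H}
H(by)\le H(y)+n\log b,\qquad H(y^{1+\eps})\le(1+\eps)H(y),\qquad H(y)\le n\log_+y .
\end{equation}
We also have $|\phi_x-\phi_{x'}|^2\le \E S\,|x-x'|^2$.

Take any centre $o\in\mathbb R^d$, and write $x=o+ru$ and $x'=o+r'u'$ with unit vectors $u,u'$. Expanding the exponential gives
\begin{equation}\label{eq:expand}
k(x,x')=\sum_{l\ge0}\langle u,u'\rangle^l\;\E\sqrt{P_l(Sr^2)\,P_l(Sr'^2)},\qquad P_l(y)=\frac{e^{-y}y^l}{l!}.
\end{equation}
Every term is a positive semidefinite kernel. The $l$th diagonal term is $\Prob(\mathcal P_r=l)$, where $\mathcal P_r$ is conditionally Poisson with mean $Sr^2$.

We first bound the set of points about which $T$ measurements can be informative. In the next three lemmas $P$ is an orthogonal projection of rank at most $T$. For $\tau\in(0,1]$, put
\[
Y(\tau)=\{x\in A:|P\phi_x|^2\ge\tau\},\qquad \Lambda=\log(8T/\tau^2).
\]

\begin{lemma}\label{lem:rank}
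Let $z_1,\dots,z_N\in Y(\tau)$. Suppose their kernel matrix is $K=K'+K''$, with both terms positive semidefinite, $K'_{ii}\le\tau/2$ for all $i$, and $(K''_{ij})^2\le e^{-\Lambda}$ for $i\ne j$. Then $N\le e^\Lambda$.
\end{lemma}

\begin{proof}
The Gram matrix $Q$ of the vectors $P\phi_{z_i}$ has rank at most $T$, and $Q\preceq K$. If $\Pi$ projects onto the range of $Q$, then
\[
N\tau\le\tr(\Pi Q)\le\tr K'+\tr(\Pi K'')\le N\tau/2+\sqrt T\,\|K''\|_F .
\]
Since $K''_{ii}\le1$, it follows that $N^2\tau^2/4\le TN+N^2\tau^2/8$. Thus $N\le8T/\tau^2$.
\end{proof}

\begin{lemma}\label{lem:cover}
There is a constant $C_1\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] $Y(\tau)$ is covered by at most $e^\Lambda$ balls of squared radius $R^2=C_1\tau^{-1/\zeta}\Lambda$.
\item[(ii)] If $n\ge16$, it is covered by at most $\exp(C\Lambda\sqrt n\log\log n)$ balls of squared radius $\rho^2=C_1\tau^{-1/\zeta}p$, where $p=\lceil2\Lambda/\log n\rceil$.
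\end{enumerate}
\end{lemma}

\begin{proof}
(i) Split the expectation in \eqref{eq:kernel} at $s_0=\tau^{1/\zeta}/C_1$. The part with $S\le s_0$ has diagonal at most $s_0^\zeta\,\E S^{-\zeta}$, which is at most $\tau/2$ for large $C_1$. At distance at least $R$, the square of the other part is at most $e^{-s_0R^2}=e^{-\Lambda}$. By Lemma~\ref{lem:rank}, an $R$-separated subset of $Y(\tau)$ has at most $e^\Lambda$ points. A maximal one gives the cover.

(ii) Let $\alpha=n^{-1/4}$, so that $\alpha^{2p}\le e^{-\Lambda}$. Fix a centre $o$. Consider points of $Y(\tau)$ at distance at least $\rho$ from $o$ whose directions from $o$ satisfy $|\langle u,u'\rangle|\le\alpha$ pairwise. We claim that there are at most $e^\Lambda$ of them.

Split \eqref{eq:expand} into the degrees $l<p$ and $l\ge p$. By Cauchy--Schwarz, the off-diagonal entries of the second part are at most $\alpha^p$ in absolute value. For $r\ge\rho$, the diagonal of the first part is
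\[
\Prob(\mathcal P_r<p)\le e\,\E e^{-\mathcal P_r/p}\le e\,\E e^{-Sr^2/(2p)}\le e\,(2p/\rho^2)^\zeta\,\E S^{-\zeta}\le\tau/2
\]
for large $C_1$. We used $1-e^{-1/p}\ge1/(2p)$ and $e^{-y}\le y^{-\zeta}$. Lemma~\ref{lem:rank} proves the claim.

Now let $r\ge\rho$, and consider the points of $Y(\tau)$ in the ball $B(o,r\sqrt{1+\alpha^2})$. Among those outside $B(o,r)$, choose a maximal family as in the claim, and let $U$ be its set of directions. By maximality, every such point $z$ has $\langle u,z-o\rangle>\alpha r$ for some $u\in U\cup(-U)$. Then
\[
|z-(o+\alpha ru)|^2\le(1+\alpha^2)r^2-2\alpha^2r^2+\alpha^2r^2=r^2 .
\]
So the ball can be replaced by at most $1+2e^\Lambda\le e^{2\Lambda}$ balls of radius $r$.

Put $J=\lceil2\sqrt n\log\log n\rceil$. Then $(1+\alpha^2)^J\ge\log n\ge R^2/\rho^2$. Enlarge the balls from (i) to radius $\rho(1+\alpha^2)^{J/2}$ and apply the replacement $J$ times. This leaves at most $e^{\Lambda(1+2J)}$ balls of radius $\rho$.
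\end{proof}

For $j\ge0$, let $h_j=2^{-j}h$ and $\Gamma_j=A\cap h_j\mathbb Z^d$. Let $\pi_j$ round each coordinate down to this grid. Define
\[
\delta_j^2=\sum_i\min\{L_i,h_j\}^2,\qquad F_j=\sum_{i\notin I}\log\big(1+\lfloor L_i/h_j\rfloor\big).
\]
Then $|x-\pi_jx|\le\delta_j$, and
\begin{equation}\label{eq:sums}
\delta_j^2\le2^{-j},\qquad F_j\le2^jn,\qquad\sum_{j\ge0}\frac{\delta_j^2}{h_j}\le4\sqrt n,\qquad\sum_{j\ge0}h_jF_j\le4\sqrt n .
\end{equation}
All four follow from $\sum_i\min\{L_i,h\}=\sqrt n$. For the third, sum over $j$ for each $i$, separating $h_j\le L_i$ from $h_j>L_i$; this gives at most $4\min\{L_i,h\}$. For the fourth, only $h_j\le L_i$ contributes, and $h_j\log(1+L_i/h_j)\le\sqrt{h_jL_i}$.

\begin{lemma}\label{lem:count}
For every $P$ and $j\ge0$, we have $1+|\Gamma_j\cap Y(4^{-j})|\le N_j$, where
\[
\log N_j=\tfrac{1+\eps}2M^2+C_\eps n(j+1)+F_j .
\]
\end{lemma}

\begin{proof}
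A ball with any centre $o$ and radius $r\ge1$ contains at most
\[
e^n\sum_{z\in\Gamma_j}e^{-n|z-o|^2/r^2}\le e^n\prod_i\min\big\{1+\lfloor L_i/h_j\rfloor,\ 1+\sqrt\pi\,2^jr\big\}
\]
grid points. For $i\in I$, the factor is at most $3\cdot2^j\min\{\sqrt{\lambda_i},r\}$. The logarithm of the count is therefore at most
\begin{equation}\label{eq:ball}
\tfrac12H(r^2)+3n(j+1)+F_j .
\end{equation}
Letting $r\to\infty$ proves the lemma when $M^2=H(\infty)$. Assume now that $M^2=H(m)+2\log T$.

With $\tau=4^{-j}$, we have $\Lambda\le\log T+C(j+1)\le C(j+1)\log T$. Lemma~\ref{lem:cover}(i), \eqref{eq:H} and \eqref{eq:ball} give
\[
\log|\Gamma_j\cap Y(\tau)|\le\log T+\tfrac12H(\log T)+Cn(j+1)+F_j .
\]
Recall that $\log T=m\log(n+1)$. Let $n_\eps\ge16$ be a sufficiently large constant. There are three cases.

If $n\le n_\eps$, then $H(\log T)\le H(m)+C_\eps n$, which suffices.

If $n>n_\eps$ and $\log T>n^{1/4}$, then $\log(n+1)\le m^\eps$. So $H(\log T)\le(1+\eps)H(m)$, which again suffices.

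If $n>n_\eps$ and $\log T\le n^{1/4}$, use Lemma~\ref{lem:cover}(ii) instead. The logarithm of the number of balls is at most $C(j+1)n^{3/4}\log\log n\le Cn(j+1)$. Also $p\le C(j+1)\max\{1,m\}$, so $H(\rho^2)\le H(m)+Cn(j+1)$. Now \eqref{eq:ball} completes the proof.
\end{proof}

The informative points depend on the data, so we cannot take a union bound over them directly. We will instead label them by the order in which they become informative. Call a sequence $(b_t)$ \emph{predictable} if $b_t$ is known before measurement $t$.

\begin{lemma}\label{lem:max}
Let $\mathcal B$ be a family of at most $N$ predictable sequences, and let $w>0$. Define
\[
\Xi(\mathcal B,w)=\max\Big\{\Big|\sum_{s\le t}Z_sb_s\Big|:\ b\in\mathcal B,\ 0\le t\le T,\ \sum_{s\le t}b_s^2\le w^2\Big\}.
\]
Then $\Prob\big(\Xi>w(\sqrt{2\log N}+u)\big)\le2e^{-u^2/2}$ for $u\ge0$, and $\E\,\Xi\le w(\sqrt{2\log N}+3)$.
\end{lemma}

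\begin{proof}
For each real $\xi$, the process $\exp(\xi\sum_{s\le t}Z_sb_s-\xi^2\sum_{s\le t}b_s^2/2)$ is a nonnegative supermartingale. Its maximal inequality, with $\xi=\pm y/w^2$, shows that a single sequence exceeds $y$ under the stated constraint with probability at most $2e^{-y^2/(2w^2)}$. Take a union bound, and integrate the tail.
\end{proof}

\begin{lemma}\label{lem:seq}
Put $\eta_j=2^{-j}+\sqrt{\E S}\,\delta_j$ and $a(x)=(\langle e_t,\phi_x\rangle)_{t\le T}$. For each $j\ge0$ there is a family $\mathcal B_j$ of at most $N_j$ predictable sequences with the following property. On every sample path, each $x\in A$ has some $b^j(x)\in\mathcal B_j$ with $|b^j(x)|\le1$ and $|b^j(x)-a(x)|\le\eta_j$.
\end{lemma}

\begin{proof}
The set $\{z\in\Gamma_j:v_t(z)\ge4^{-j}\}$ increases with $t$ and is known before measurement $t$. By Lemma~\ref{lem:count}, applied to the projection onto the span of $e_1,\dots,e_T$, it never has more than $N_j-1$ points. Number its points in order of entry, breaking ties by a fixed order.

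The $r$th sequence of $\mathcal B_j$ is zero until an $r$th point $z$ enters, and equals $\langle e_t,\phi_z\rangle$ from the time of entry onwards. It is predictable, and has norm at most one by Bessel's inequality. Include the zero sequence as well.

Given $x$, take the sequence of $z=\pi_jx$, or the zero sequence if $z$ never enters. The entries of $a(z)$ that it omits have squared sum less than $4^{-j}$. Finally, $|a(z)-a(x)|\le|\phi_z-\phi_x|\le\sqrt{\E S}\,\delta_j$.
\end{proof}

The remaining two lemmas construct methods. We use three standard facts \cite{BLM}. The expected maximum of $N$ centred Gaussians with variances at most $w^2$ is at most $w\sqrt{2\log N}$. For independent standard Gaussians it is at least $\sqrt{2\log N}-C$. Enlarging all the increment variances of a centred Gaussian vector does not decrease its expected maximum (Sudakov--Fernique).

\begin{lemma}\label{lem:block}
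For $\eps\in(0,1/4)$, we have $V_T\ge(1-4\eps)M-C_\eps\sqrt n$.
\end{lemma}

\begin{proof}
Replacing $T$ by $\min\{T,\lceil e^{H(\infty)/2}\rceil\}$ does not change $M$, and ensures that $2\log T\le M^2+2$. If $T$ is now below a constant depending on $\eps$, then $M\le C_\eps\sqrt n$ and the claim follows from $V_T\ge0$. So assume that $T$ is large. We add independent noise to the observations to make its variance one.

Choose $s\ge1$ with $\psi(s)\le\eps$, and set
\[
p=\lfloor\eps m/4\rfloor,\qquad c_1^2=\min\Big\{1,\frac{\eps^3}{4s^2\,\E S}\Big\},\qquad q=1+\lfloor c_1\sqrt m\rfloor,
\]
\[
D=(n+1)^p\le T^{\eps/4},\qquad N=\lceil4D^2/\eps^4\rceil\le C_\eps T^{\eps/2}.
\]

\emph{The set $X$.} Set the coordinates outside $I$ to zero, and use the lattice of spacing $sh$ on $I$. Axis $i$ has $n_i=1+\lfloor\sqrt{\lambda_i}/s\rfloor$ points. A block has $q_i=\min\{n_i,q\}$ consecutive points on axis $i$, and there are $B_0=\prod_{i\in I}\lfloor n_i/q_i\rfloor$ disjoint blocks. The size $Q=\prod_{i\in I}q_i$ of a block satisfies
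\[
2\log Q\ge H(m)-C_\eps n,\qquad2\log(B_0Q)\ge H(\infty)-C_\eps n .
\]
We use $B=\min\{B_0,\lfloor(T-1)/N\rfloor\}\ge1$ blocks.

Within a block, the squared distance from the lowest corner takes at most $1+nm$ values, all at most $c_1^2s^2m$. Keep the points with the most frequent value. The number of lattice points within distance $s$ of a given one is at most $e^n(\sum_{l\in\mathbb Z}e^{-l^2})^{|I|}\le5^n$. Greedy thinning therefore leaves an $s$-separated set $X$ with $|X|\ge BQ\,5^{-n}/(1+nm)$. Since $2\log(1+nm)\le\eps\log T+C_\eps n$,
\begin{equation}\label{eq:X}
2\log|X|\ge M^2-2\eps\log T-C_\eps n\ge(1-\eps)M^2-C_\eps n .
\end{equation}

\emph{Learning a block.} The points of $X$ in one block lie on a sphere of some radius $r$. On that sphere, the terms $l\le p$ of \eqref{eq:expand} form a polynomial kernel of rank at most $\binom{|I|+p}{p}\le D$. The remaining terms have diagonal
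\[
\Prob(\mathcal P_r>p)\le r^2\,\E S/(p+1)\le\eps^2 .
\]
Make $N$ evaluations among these points, each at a point of largest variance given the block's earlier data. Let $K$ be the kernel matrix of the chosen points, and let $\bar\sigma^2\le1$ be the largest variance left at the end. Every chosen point had variance at least $\bar\sigma^2$ when it was chosen. The chain rule for determinants gives
\[
\tfrac12N\bar\sigma^2\le N\log(1+\bar\sigma^2)\le\log\det(\mathrm{Id}+K)\le D\log(1+N)+N\eps^2 .
\]
For the last inequality, the low-rank part has at most $D$ nonzero eigenvalues, each at most $N$. Adding the remainder increases the log determinant by at most its trace. As $\log(1+N)\le\sqrt N$, we get $\bar\sigma\le2\eps$. Data from other blocks can only reduce the variances.

\emph{The last evaluation.} Let $\mu$ be the resulting posterior mean, and evaluate $\hat x=\argmax_X\mu$. The design is deterministic, so $f-\mu$ is a centred Gaussian vector on $X$, with variances at most $4\eps^2$. Distinct points of $X$ have prior correlation at most $\eps$. Hence
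\begin{align*}
\E f(\hat x)=\E\max_X\mu&\ge\E\max_Xf-\E\max_X(f-\mu)\\
&\ge\big(\sqrt{1-\eps}-2\eps\big)\sqrt{2\log|X|}-C .
\end{align*}
Combine this with \eqref{eq:X}.
\end{proof}

\begin{lemma}\label{lem:step}
If $T\ge T_0$, then $V_T\ge c\sqrt n$.
\end{lemma}

\begin{proof}
Let $w_i=\min\{L_i,h\}/2$ and $o=(w_1,\dots,w_d)$. Then $\sum_iw_i=\sqrt n/2$ and $|o|^2\le1/4$. Let $\mathbf 1_i$ be the $i$th coordinate vector. Evaluate each of $o\pm w_i\mathbf 1_i$ exactly $\max\{1,\lceil\sigma^2d^2\rceil\}$ times, and let $\Delta_i$ be the difference of the two averages. By symmetry the $\Delta_i$ are uncorrelated, hence independent. Their variances are at most $C(w_i^2+d^{-2})$.

For signs $s_i$, the point $x=o+\sum_is_iw_i\mathbf 1_i$ lies in $A$, and $\mathrm{Cov}(f(x),\Delta_i)=s_i\chi_i$, where
\[
\chi_i=\psi\Big(\sqrt{|o|^2-w_i^2}\Big)-\psi\Big(\sqrt{|o|^2+3w_i^2}\Big)\ge2w_i^2\,\E\big[Se^{-S/2}\big].
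\]
Take $s_i=\mathrm{sign}\,\Delta_i$ and evaluate $x$. The conditional mean of $f(x)$ given the $\Delta_i$ is $\sum_i\chi_i|\Delta_i|/\mathrm{Var}\,\Delta_i$. Its expectation is at least
\[
c\sum_i\frac{w_i^2}{\sqrt{w_i^2+d^{-2}}}\ge c\sum_{i:\,w_i\ge1/(4d)}w_i\ge c\Big(\frac{\sqrt n}2-\frac14\Big)\ge c\sqrt n .\qedhere
\]
\end{proof}

We now assemble the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal L_j=\{b'-b:b\in\mathcal B_j,\ b'\in\mathcal B_{j+1}\}$. It has at most $N_{j+1}^2$ members, and $|b^{j+1}(x)-b^j(x)|\le2\eta_j$. Since $\eta_j\to0$, we have $b^j(x)\to a(x)$. Telescoping from any level $j_0$ gives
\[
\max_x\mu_T(x)\le\Xi(\mathcal B_{j_0},1)+\sum_{j\ge j_0}\Xi(\mathcal L_j,2\eta_j).
\]
Apply Lemma~\ref{lem:max}, and use $\eta_j\le C2^{-j/2}$ and $F_{j_0}\le2^{j_0}n$. This yields
\[
\E\max_x\mu_T(x)\le\big(1+\tfrac\eps2+C2^{-j_0/2}\big)M+C_\eps2^{j_0/2}\sqrt n+C\sum_{j\ge0}\eta_j\sqrt{F_{j+1}} .
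\]
The constant multiplying $2^{-j_0/2}$ does not depend on $\eps$. We have $\eta_j\sqrt{F_{j+1}}\le\eta_j^2/h_j+h_jF_{j+1}$, so the last sum is at most $C\sqrt n$ by \eqref{eq:sums}. Choosing $j_0$ with $C2^{-j_0/2}\le\eps/2$ proves (a).

For the upper bound in (b), follow each evaluation with an exact measurement of $f(x_t)$, which the method ignores. For this list of $2T$ measurements, $f(x_t)=\mu_{2T}(x_t)$. Also $M_{2T}^2\le M_T^2+Cn$ by \eqref{eq:H}. So (a) gives the upper bound. The lower bound is Lemma~\ref{lem:block} with $\eps/4$ in place of $\eps$. Evaluating finer and finer grids shows that $V_T\uparrow V_\infty$, and $M_T=M_\infty$ for large $T$. This gives the case $T=\infty$.

Part (c) follows from Lemma~\ref{lem:step} and from (b) with $\eps=1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ucb}}

In this appendix, constants may also depend on $\gamma$ and $c_0$, and $d$ is large. Since every $L_i\ge1/2$, we have $n=d$, $F_j=0$ and $\delta_j=2^{-j}$. In particular $\eta_j\le C2^{-j}$. Put $\ell_t=\log(3+\log t)$. We first show that a point can have a large mean only if its variance has been reduced.

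\begin{lemma}\label{lem:profile}
With probability at least $1-Ce^{-d}\log d$, for all $1\le t\le T$ and $x\in A$,
\[
|\mu_t(x)|\le C\sqrt{d\,v\,\big(\ell_t+\log(1/v)\big)},\qquad v=v_t(x),
\]
where the right side is read as zero when $v=0$.
\end{lemma}

\begin{proof}
Fix a horizon $2\le T'\le e^d$, padding with zero measurements if necessary. Then $M_{T'}^2\le Cd\,\ell_{T'}$, so Lemma~\ref{lem:count} with $\eps=1/2$ gives $\log N_j\le Cd(\ell_{T'}+j)$. Use Lemma~\ref{lem:max} with $u^2=2d(j+1)$. With probability at least $1-Ce^{-d}$, for all $j\ge0$,
\[
\Xi(\mathcal B_j,2^{-j}+\eta_j)+\Xi(\mathcal L_j,2\eta_j)\le C2^{-j}\sqrt{d(\ell_{T'}+j)} .
\]
Suppose $t\le T'$ and $4^{-j-1}<v_t(x)\le4^{-j}$. The first $t$ entries of $b^j(x)$ have norm at most $2^{-j}+\eta_j$. Telescoping from level $j$ gives the claimed bound with $\ell_{T'}$ in place of $\ell_t$. If $v_t(x)=0$, then $\mu_t(x)=0$.

Finally, take a union bound over the $O(\log d)$ horizons $T'=2^{2^r}\le e^d$. Each $t\le T$ has such a horizon with $t\le T'\le\max\{2,t^2\}$, and then $\ell_{T'}\le C\ell_t$.
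\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
Work on the event of Lemma~\ref{lem:profile}. We begin by finding a point that is almost unexplored. We have $\log|\Gamma_j|\ge d\log(\sqrt d/2)$ and $M_T^2\le\gamma d\log d+2d^\gamma$. Choose $\eps\in(0,1)$ with $(1+\eps)\gamma<1$, and let $j=\lfloor c\log d\rfloor$ with $c$ small. Then $N_j<|\Gamma_j|$. By Lemma~\ref{lem:count}, some $z\in\Gamma_j$ has
\[
v_T(z)<\tau:=4^{-j}\le4d^{-c}.
\]
The function $v\mapsto v(\ell+\log(1/v))$ increases on $(0,1]$ when $\ell\ge1$. Hence $|\mu_t(z)|\le C\sqrt{\tau d\log d}$ for all $t\le T$.

Let $t>\sqrt d$. Write $\nu\beta_t=db$, $x=x_t^{\rm UCB}$ and $v=v_{t-1}(x)$. Then $b\ge c_0\log t\ge c\log d$ and $\ell_t\le C\log b$. If $v\le\tau^{1/4}$, Lemma~\ref{lem:profile} gives
\[
\mu_{t-1}(x)\le C\tau^{1/8}\sqrt{d\log d}\le\sqrt{d/\log d}.
\]
Suppose instead that $v>\tau^{1/4}$. Compare the acquisition values at $x$ and $z$, using $\sigma_{t-1}(x)\le1-v/2$ and $\sigma_{t-1}(z)\ge1-\tau$. This gives
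\[
\mu_{t-1}(x)\ge\sqrt{db}\,(v/2-\tau)-C\sqrt{\tau d\log d}\ge\sqrt{db}\,v/4 .
\]
Together with Lemma~\ref{lem:profile}, it implies $vb\le C(\log b+\log(1/v))$. Either $v\le1/b$ or $\log(1/v)\le\log b$, so in both cases $v\le C\log b/b$. Applying the lemma once more,
\[
\mu_{t-1}(x)\le C\sqrt d\,\frac{\log b}{\sqrt b}\le C\sqrt d\,\frac{\log\log d}{\sqrt{\log d}} .
\]

For $t\le\sqrt d$, Cauchy--Schwarz gives $\mu_{t-1}(x)^2\le\sum_{s\le\sqrt d}Z_s^2$ for every $x$. By Markov's inequality, this is at most $d^{2/3}$ with probability tending to one.

Finally, $f(x_t^{\rm UCB})-\mu_{t-1}(x_t^{\rm UCB})$ is conditionally a centred Gaussian with variance at most one. With probability at least $1-1/d$, all $T$ of these differences are at most $\sqrt{2\log(Td)}\le Cd^{\gamma/2}$. Since $\gamma<1$, adding this to the bounds on the means proves the theorem.
\end{proof}

\end{document}
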